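# Completeness of Polynomial Cost Martingales under Exponential Tail Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial cost martingales bound the expected accumulated cost of a nondeterministic probabilistic program from above and below. We ask whether these bounds approach the true cost as the degree grows, when the state space is unbounded.

We assume a polynomial ranking supermartingale and a polynomial certificate of exponential tails, relative to a closed inductive invariant. The second certificate comes for free if the updates and the differences of the ranking supermartingale are bounded. Costs may be unbounded and of either sign. Under these assumptions we determine the limits of the best upper and lower bounds exactly. Both limits equal the expected cost if the program almost surely avoids the boundaries of its guards, which is automatic for integer invariants. For integer programs with bounded updates and a difference-bounded ranking supermartingale, the gap decays exponentially in the degree $d$. With rational data, linear programming attains the limits for programs that are integer with finitely supported sampling, or that have linear guards and invariants.

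We also show where completeness ends. With real variables the gap can stay above $c/\log d$. If the termination time has only a tail bound $\exp(-ct^\alpha)$, with any fixed $\alpha<1$, the gap need not tend to zero.

## 1 Introduction

This paper determines how precise polynomial expected cost analysis can be made, for a large class of programs with unbounded variables. We first describe the method and the question, and then our results.

***Cost martingales.*** Wang, Fu, Goharshady, Chatterjee, Qin and Shi [1] attach a polynomial to each program label. If these polynomials drop in expectation by at least the cost of every step, they form a *polynomial upper cost supermartingale* (PUCS). The opposite inequality defines a *polynomial lower cost submartingale* (PLCS). Wang et al. prove both sound for programs with bounded updates and an exponentially concentrated termination time. They establish concentration with a difference-bounded ranking supermartingale [2].

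***The completeness problem.*** Expected costs are rarely polynomials. When the two bounds differ, one wants to know whether a higher degree would close the gap. On a compact state space, Weierstrass's theorem is the natural tool. On an unbounded one, a polynomial that approximates well near the input is typically enormous far from it, and the martingale inequalities must hold there too. Even for qualitative properties, polynomial certificates can fail to exist [3].

***Previous approaches.*** Later work has widened the conditions for soundness [4–8]. Known complete proof rules allow arbitrary functions as certificates [9, 10]. Template algorithms are called semi-complete when they find a polynomial certificate provided that a suitable one exists [2]. To our knowledge, the existence of arbitrarily tight PUCS's and PLCS's on unbounded state spaces has remained open.

***Our contribution.*** Call a program *certified* if it has a polynomial ranking supermartingale and a tail certificate, relative to a closed inductive invariant (Definition 2). This includes every program with bounded updates and a difference-bounded polynomial ranking supermartingale. It also includes some programs with resets, nested loops or multiplicative updates.

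1. For certified programs, the best PUCS and PLCS bounds converge to the values of the program when ties in its guards are resolved upwards and downwards, respectively. If ties are almost surely avoided, both converge to the expected cost (Theorem 1).
2. For certified integer programs, the gap is exponentially small in the degree if the tail certificate has order one. For rational certificates of higher order, it is stretched-exponentially small (Theorem 2).
3. The exponential rate is optimal and fails for real variables. Convergence itself fails under stretched-exponential concentration (Theorem 3).
4. For certified programs with rational data, linear programming attains the limits when guards and invariants are linear. For a fixed integer program with finitely supported sampling, it reaches gap $\varepsilon$ in time polynomial in the magnitude of the input and in $\log(1/\varepsilon)$ (Theorem 4).

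Exponential concentration is far more than soundness requires [5]. Our results show that it is the right strength for completeness.

## 2 Preliminaries

### 2.1 Programs and Invariants

As in [1], a program is a finite control flow graph over variables $x\in\mathbb R^m$, with an initial label $\ell_{\rm in}$ and a terminal label $\ell_{\rm out}$. Each nonterminal label is one of the following:

- an assignment $x:=F(x,u)$, where $F$ is polynomial and $u$ is a fresh sample with all moments finite;
- a branch on a Boolean combination of polynomial inequalities;
- a probabilistic or a nondeterministic branch;
- a statement **tick**$(R(x))$, where $R$ is a polynomial.

A *configuration* is a pair $s=(\ell,x)$. Its cost $r(s)$ is $R(x)$ at a tick and $0$ elsewhere. Measurable, history-dependent schedulers resolve nondeterminism. We write $\mathrm{supval}(s)$ for the supremum over schedulers of the expected total cost from $s$, and $T$ for the termination time.

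We fix an *invariant* $I$, which assigns a closed set $I(\ell)\subseteq\mathbb R^m$ to each label. It must be inductive: every step from $S=\{(\ell,x):x\in I(\ell)\}$ stays in $S$ almost surely. The program is *integer* if every $I(\ell)\subseteq\mathbb Z^m$. Inequalities between functions are understood on $S$.

A *polynomial map* $p$ assigns a polynomial to each label. We write $\|p\|_1$ for the sum of the absolute values of its coefficients, and $\|x\|$ for the Euclidean norm. Let $\mathcal F$ be the set of Borel functions on $S$ that have polynomial growth and vanish at $\ell_{\rm out}$.

### 2.2 Ties and Cost Martingales

At a label with guard $\phi$, let $I_1(\ell)$ and $I_2(\ell)$ be the closures of the parts of $I(\ell)$ where $\phi$ is true and false. A *tie* is a configuration in both sets. Integer programs have no ties.

The *moves* at such a configuration are the branches $i$ with $x\in I_i(\ell)$. A nondeterministic label has two moves, and every other nonterminal label has one. All moves stay in $S$, since $I$ is closed. Let $P_af(s)$ be the expected value of $f$ after move $a$.

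The *pre-expectation* is $\mathrm{pre}\,f=r+P_af$, where $a$ is the move that the program takes. At a nondeterministic label we maximize over $a$. The operators $\mathrm{pre}^+$ and $\mathrm{pre}^-$ differ from $\mathrm{pre}$ only at ties, where they maximize and minimize over both branches. All three vanish at $\ell_{\rm out}$. We put
$$V^\pm=\lim_{t\to\infty}(\mathrm{pre}^\pm)^t\,0 .$$
Lemma 4 shows that these limits exist for certified programs.

**Definition 1 ([1]).** A polynomial map $h$ that vanishes at $\ell_{\rm out}$ is a *PUCS* if $\mathrm{pre}\,h\le h$. It is a *PLCS* if $\mathrm{pre}\,h\ge h$.

By continuity, these conditions are equivalent to $\mathrm{pre}^+h\le h$ and $\mathrm{pre}^-h\ge h$, respectively.

### 2.3 Certificates

**Definition 2.** A *ranking supermartingale* (RSM) is a polynomial map $\eta\ge0$ with $P_a\eta\le\eta-1$ for all moves.

A *tail certificate of order* $q\in\{1,2,\dots\}$ is a family of polynomial maps $\psi_1,\dots,\psi_J$ such that, with $\Psi=1+\max_j\psi_j$:

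- (T1) $P_ae^{\psi_j}\le e^{\psi_j}$ for all $j$ and all moves;
- (T2) $\sum_j\psi_j\ge0$;
- (T3) $\|x\|\le B\Psi^q$ for some constant $B\ge1$.

A program with an RSM and a tail certificate is *certified*.

By continuity, it suffices to check these conditions for the steps that the program actually takes. Note that $\Psi\ge1$ and $|\psi_j|\le J\Psi$. The RSMs of [2] take our form after shifting and scaling.

***Intuition.*** An RSM is a polynomial bound on the running time. A tail certificate says that some polynomial measure of the size of the state has exponential tails.

**Proposition 1.** *Suppose that every step changes each variable, and an RSM $\eta$, by at most a constant $M\ge1$. Then the program has a tail certificate of order one.*

*Proof.* The map $y=(M+1)\eta\pm x_i$ has $\mathbb E\Delta y\le-1$ and $|\Delta y|\le D:=M(M+2)$. Take $\theta=D^{-2}$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{\theta\Delta y}\le1-\theta+\theta^2D^2=1$. The $2m$ maps $\theta y$ have a nonnegative sum, and their maximum is at least $\theta\max_i|x_i|$. ∎

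## 3 Motivating Examples

The first three programs come from [1].

### 3.1 A Gap That No Degree Removes

Consider

> **while** $x\ge1$ **do** $x:=x+u$; $y:=u'$; **tick**$(xy)$ **od**

where $u,u'\in\{-1,1\}$ have means $-1/2$ and $1/3$. Use the real invariant of [1], strengthened by $|y|\le1$. Proposition 1 applies with a linear RSM, and $x=1$ at the loop head is a tie. Substitution and Lemma 4 give, at the loop head and for integers $x\ge1$,
$$V^+=(x^2+x)/3,\qquad V^-=(x^2+x-2)/3 .$$
These are exactly the two bounds in the experiments of [1]. By Theorem 1, no degree improves them under this invariant. Restricting the invariant to integers removes the tie.

### 3.2 Pool Mining

This program has unbounded costs of both signs and nondeterminism. An outer loop changes $y$ by $u\in\{-1,0,1\}$ with probabilities $0.5,0.1,0.4$. An inner loop resets $i$ and counts it up to $y+1$.

Take an integer invariant with $y\ge0$ and $0\le i\le y+2$. Since $\mathbb Ee^{u/5}<1$, the single map $\psi=y/5$ is a tail certificate of order one.

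For an RSM, let $\varphi(y)=Ay^2+A'y$. Use $\varphi(y)$ at the outer head and $\mathbb E\varphi(y+u)+K(y+1-i)$ in the inner loop, with $1\ll K\ll A\ll A'$ and label-dependent offsets. Theorem 2 then gives exponential convergence.

### 3.3 Species Fight

While $a,b\ge5$, this program pays $a+b$ and multiplies $(a,b)$ by $(1.1,0.9)$ or $(0.9,1.1)$ at random. From $(16,10)$, Wang et al. obtain the upper bound $2530$ and no lower bound. Their simulations give about $1130$.

Take an invariant with $a,b\ge4.5$ at the loop head, and put $\psi=ab$. Between the two assignments, let $\psi$ be the value it will have after the second. Then $\psi$ never increases and dominates $a+b$. It drops by at least $1/4$ per iteration, so $20\psi$ plus offsets is an RSM.

From $(16,10)$ no tie occurs, since after any iteration both variables have a factor $3$ or $11$ in their numerators. So polynomial bounds converge to the exact cost from both sides.

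### 3.4 The Distribution of the Cost

Take a program as in Proposition 1, with a fixed input $v$ and costs of degree at most $k$. After every step, insert an assignment that increments a counter $t$ and adds the step's cost to a variable $z$.

For suitable constants, $t\ge0$, $\|x-v\|\le Ct$ and $|z|\le C(1+t)^{k+1}$ are inductive. At the inserted labels, take preimages. For small $\theta$, the map $\theta(2\eta+t)$ is a tail certificate of order $k+1$.

We may now replace the ticks by a final **tick**$(z^j)$, or by a final threshold test on $z$. Theorem 1 therefore also covers the moments and tail probabilities of the accumulated cost.

## 4 Main Ideas and Novelty

### 4.1 Mathematical Foundations

We approximate a continuous certificate $f$ by a polynomial $p$, with error at most $\varepsilon w_n$. The weight $w_n$ is a truncation of $\cosh(b\Psi)$ for a small constant $b$. The error destroys the martingale inequality, so we add $\varepsilon W_n$, where the *barrier* $W_n$ is a polynomial whose drift pays for $w_n$.

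Two facts make this work. First, the barriers satisfy $W_n\le Ce^\Psi$ *uniformly in $n$*, so a higher degree costs nothing at the input. Second, the weight $e^{b\Psi}$ is just large enough for polynomials to be dense.

### 4.2 Novelty

Repairing an approximation with a Lyapunov function goes back to de Farias and Van Roy [11]. Density for exponential weights is classical [12]. The new ingredients are:

1. one construction of uniformly bounded polynomial barriers from two fixed certificates, even when updates are unbounded;
2. the identification of ties as the only obstruction to completeness for certified programs;
3. the resulting rates, and the threshold between exponential and stretched-exponential concentration.

### 4.3 Limitations

The invariant and the certificates are inputs. We prove no convergence rate for real variables. Our constants depend on the program and can be very large, and we report no experiments. Our linear programs modify those of [1], and we do not claim that the unmodified ones are complete.

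## 5 Barriers and Weighted Approximation

Fix a certified program. Constants $c,C>0$ never depend on $n$, $d$ or the configuration. Define
$$\mathrm{ch}_n(t)=\sum_{j=0}^n\frac{t^{2j}}{(2j)!},\qquad \mathrm{sh}_n(t)=\int_0^t\mathrm{ch}_n,\qquad b=\frac1{72J^2},\qquad w_n=\mathrm{ch}_n(b\Psi).$$
We use two elementary bounds:
$$|\mathrm{ch}_n'|\le2\,\mathrm{ch}_n,\tag{1}$$
$$t^{2k}\,\mathrm{ch}_n(t/2)\le4^k(2k)!\,\mathrm{ch}_{n+k}(t).\tag{2}$$
For (1), the number $|t|^{2j-1}/(2j-1)!$ is at most the sum of the two adjacent even terms, by the AM–GM inequality. For (2), compare terms using $\binom{2j+2k}{2k}\le4^{j+k}$.

By (T3), every function of polynomial growth is bounded by a multiple of some $w_n$.

**Lemma 1 (Barriers).** *For each $n\ge1$ there is an explicit polynomial map $W_n$, vanishing at $\ell_{\rm out}$, such that $\deg W_n\le Cn$, $\|W_n\|_1\le e^{Cn}$, and*
$$0\le W_n\le Ce^{\Psi},\qquad W_n-P_aW_n\ge w_n+P_aw_n\quad\text{for all moves.}$$

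***Proof idea.*** By (1), $\mathrm{sh}_n(y)$ is an increasing concave function of $e^{2y}$. It therefore turns (T1) into polynomial supermartingales. Multiplying by $\eta$ gives strict drift, together with a covariance error. A second, faster-growing supermartingale absorbs that error. The proof is in Appendix A.

**Lemma 2 (Band-limited functions).** *Fix $\beta,\Omega>0$ and a dimension. There are $C$ and $\rho<1$ with the following property. If $g(y)=\int_{\|\xi\|\le\Omega}e^{i\xi\cdot y}\hat g(\xi)\,d\xi$ is real, then for each $n\ge1$ some polynomial $p$ of degree at most $n$ satisfies*
$$|g(y)-p(y)|\le C\rho^n\|\hat g\|_{L^1}\,\mathrm{ch}_n(\beta\|y\|),\qquad\|p\|_1\le e^{Cn}\|\hat g\|_{L^1}.$$

**Lemma 3 (Density).** *Let $f\in\mathcal F$ be continuous. Below, $p$ is a polynomial map vanishing at $\ell_{\rm out}$.*

*(a) For every $\varepsilon>0$ there are $n$ and $p$ with $|f-p|\le\varepsilon w_n$.*

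*(b) Suppose that the program is integer, and that $q=1$ or the $\psi_j$ have rational coefficients. Put $\gamma=1$ if $q=1$, and $\gamma=1/(2q)$ otherwise. For all large $n$ there is $p$ with $\deg p\le Cn$, $\|p\|_1\le e^{Cn}$ and $|f-p|\le e^{-cn^\gamma}w_n$. The constants may depend on $f$.*

***Proof idea.*** We expand plane waves through a conformal map from a disc onto a strip. On a lattice only bounded frequencies occur, so the expansion converges geometrically. The proofs are in Appendix B.

## 6 Completeness of Polynomial Cost Martingales

### 6.1 The Limit Values

The next two lemmas are proved in Appendix C.

**Lemma 4 (Comparison).** *Each $\mathcal T\in\{\mathrm{pre}^-,\mathrm{pre},\mathrm{pre}^+\}$ has a fixed point $V_{\mathcal T}\in\mathcal F$, and $\mathcal T^tf\to V_{\mathcal T}$ for every $f\in\mathcal F$. Hence $\mathcal Tf\le f$ implies $V_{\mathcal T}\le f$, and $\mathcal Tf\ge f$ implies $V_{\mathcal T}\ge f$.*

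*The three fixed points are $V^-\le\mathrm{supval}\le V^+$. They agree at every configuration from which no scheduler reaches a tie with positive probability.*

**Lemma 5 (Continuous certificates).** *$V^+$ is the pointwise infimum of the continuous $f\in\mathcal F$ with $\mathrm{pre}^+f\le f$. Likewise, $V^-$ is the pointwise supremum of the continuous $f\in\mathcal F$ with $\mathrm{pre}^-f\ge f$.*

**Lemma 6 (Repair).** *Let $f,p\in\mathcal F$ satisfy $|f-p|\le\varepsilon w_n$, and put $h^\pm=p\pm\varepsilon W_n$. Then $|h^\pm-f|\le C\varepsilon e^\Psi$, and for every move,*
$$h^--P_ah^-\ \le\ f-P_af\ \le\ h^+-P_ah^+ .$$

*Proof.* The functions $p-P_ap$ and $f-P_af$ differ by at most $\varepsilon(w_n+P_aw_n)$. By Lemma 1, this is at most $\varepsilon(W_n-P_aW_n)$. Moreover, $w_n\le W_n\le Ce^\Psi$ at nonterminal labels. ∎

### 6.2 General Costs and General Updates

**Theorem 1 (Completeness).** *For a certified program and every $s\in S$,*
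$$\inf_{h\ \mathrm{PUCS}}h(s)=V^+(s),\qquad\sup_{h\ \mathrm{PLCS}}h(s)=V^-(s).$$
*If no scheduler reaches a tie from $s$ with positive probability, both sides equal $\mathrm{supval}(s)$.*

*Proof.* Every PUCS satisfies $\mathrm{pre}^+h\le h$, so $h\ge V^+$ by Lemma 4.

Conversely, let $\varepsilon>0$. Lemma 5 gives a continuous $f$ with $\mathrm{pre}^+f\le f$ and $f(s)\le V^+(s)+\varepsilon$. Approximate it by Lemma 3(a) and apply Lemma 6. The resulting $h^+$ is a PUCS, and
$$h^+(s)\le V^+(s)+\varepsilon+C\varepsilon e^{\Psi(s)} .$$
The constant $C$ does not depend on $f$ or $n$, so we may let $\varepsilon\to0$.

The lower bound follows in the same way, using $h^-$. Since Lemma 6 holds for each move separately, it preserves both maxima and minima over moves. The last assertion is part of Lemma 4. ∎

### 6.3 Integer Programs

**Theorem 2 (Rate).** *Consider a certified integer program whose tail certificate has order one or rational coefficients. Let $\gamma$ be as in Lemma 3. For all large $d$ there are a PUCS $h^+$ and a PLCS $h^-$ of degree at most $d$ such that, on all of $S$,*
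$$h^-\le\mathrm{supval}\le h^+\le h^-+C\exp(\Psi-cd^{\gamma}).$$
*Moreover, $\|h^\pm\|_1\le e^{Cd}$.*

*Proof.* There are no ties, and $S$ is discrete. So $f=\mathrm{supval}$ is a continuous fixed point of $\mathrm{pre}$. Apply Lemmas 3(b) and 6, with $n$ a small constant multiple of $d$. ∎

**Remark.** In the setting of Proposition 1 with a linear RSM, $\Psi\le C(1+\|x\|)$. A single pair of degree-$d$ bounds is then exponentially tight for all inputs with $\|x\|\le c'd$.

### 6.4 Sharpness

**Theorem 3 (Lower bounds).** *There are programs with bounded updates, costs in $\{0,1\}$, no nondeterminism and almost surely no ties, with the following property. For every invariant containing the initial configuration $s_0$, every PUCS $h^+$ and PLCS $h^-$ of degree at most $d$ have a gap $h^+(s_0)-h^-(s_0)$ of at least:*

*(a) $3^{-d-1}$, for an integer program with a difference-bounded RSM;*

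*(b) $c/\log(d+2)$, for a real program with a difference-bounded RSM;*

*(c) a constant $c>0$, for an integer program with a quadratic RSM and $\mathbb P(T>t)\le C\exp(-c't^\alpha)$. Here $\alpha\in(0,1)$ can be prescribed arbitrarily.*

Thus degree $O(\log(1/\varepsilon))$ suffices for the integer programs of Proposition 1, while a real one can need degree $\exp(\Omega(1/\varepsilon))$. In (c) the bounds are still sound, but they never meet. The proof is in Appendix D.

## 7 Algorithmic Approach

Assume *rational data*: the program, invariant, certificates and input $s_0=(\ell_{\rm in},v)$ are rational, and the moments of the samples are computable rationals. Put $\langle x\rangle^2=1+\|x\|^2$. By (T3) and Lemma 1, the map
$$U_n=(1+B^2)^n\,b^{-2qn}\,(2qn)!\;W_{qn}$$
satisfies
$$U_n-P_aU_n\ge\langle x\rangle^{2n},\qquad0\le U_n\le(Cn)^{2qn}e^\Psi .\tag{3}$$

***Synthesis algorithm.*** Let $D\ge1$ bound the degrees of updates and costs. Given $d$, put $n=Dd$.

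1. *Template.* Take an unknown map $p$ of degree $d$, vanishing at $\ell_{\rm out}$, and an unknown $\lambda\ge0$. Set $h=p+\lambda U_n$.
2. *Residuals.* Compute $g_a=p-r-P_ap$ for each label and move. It has degree at most $n$.
3. *Positivity.* Impose $g_a+\lambda\langle x\rangle^{2n}\ge0$ wherever $a$ is a move, in one of two ways.
   - *Linear guards and invariants.* Split the region into closed polyhedra, each inside one orthant. On each, require that $(1+\sum_i|x_i|)^K(g_a+\lambda\langle x\rangle^{2n})$ be a nonnegative combination of products of at most $2n+K$ defining inequalities. The orthant inequalities are included.
   - *Integer programs.* Impose the inequality at each point with $\|x\|\le R:=n^{3q+1}$, and require $\|g_a\|_1\le\lambda R^n$.
4. *Linear programming.* Minimize $h(s_0)$.

For a PLCS, use $h=p-\lambda U_n$, replace $g_a$ by $-g_a$, and maximize. At a nondeterministic label only one move is then constrained at each point. Appendix E explains how to choose it.

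**Theorem 4 (Synthesis).** *Consider a certified program with rational data. Every feasible solution above gives a PUCS or a PLCS, respectively.*

*(a) Suppose that guards are linear and each $I(\ell)$ is a finite union of closed polyhedra. As the parameters are enumerated, the best bounds found converge to $V^+(s_0)$ and $V^-(s_0)$.*

*(b) Fix an integer program with finitely supported rational sampling and an invariant given by quantifier-free formulas. A PUCS and a PLCS with gap at most $\varepsilon$ at $s_0$ can be computed in time polynomial in $\|v\|$ and $\log(1/\varepsilon)$.*

The proof is in Appendix E.

## 8 Related Work

***Soundness.*** Martingale and potential methods for probabilistic programs were developed in [13, 2, 14]. The closest work is [1], whose definitions we use. Subsequent papers study lower bounds [4, 7], higher moments [5], general costs and updates [6], and unbounded distributions [8]. They do not prove convergence in the degree. Lemma 4 is a standard uniqueness argument of the kind used in [7].

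***Complete proof rules.*** The rules of [9, 10] are complete over unrestricted function classes. Finite truncation [15] also approximates values of countable chains. Our results concern certificates that are polynomial and valid on the whole invariant.

***Moment hierarchies.*** Polynomial potential functions have a long history in queueing theory [16]. Convergence of related hierarchies is known for compact optimal control problems [17], and in some noncompact settings under moment determinacy [18, 19]. We know of no version that covers guarded programs with nondeterminism.

***Approximation and positivity.*** Lubinsky [12] surveys weighted approximation, including the logarithmic rate for the weight $e^{-|x|}$. Koehler and Wu [20] give quantitative results under Carleman's condition. The arctangent expansion in Lemma 2 underlies the Meixner–Pollaczek polynomials, as used by Bizeul and Klartag [21].

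Proposition 1 is a standard drift estimate [22], and Lemma 5 is Perron's method. Theorem 3(c) uses the classical construction of a bump function by infinite convolution. Theorem 4(a) combines Handelman's theorem [23] with homogenization in the manner of Pólya.

## 9 Conclusion

For certified programs, polynomial cost martingales lose precision in the limit only at ties. In particular, the two checks that make the analysis of [1] sound also make its certificates complete, when ties are avoided. Two questions remain: general rates for real variables, and the least degree needed as a function of the program.

## Appendix A. Proof of Lemma 1

By (1), $\mathrm{ch}_n(y+t)/\mathrm{ch}_n(y)$ lies between $e^{-2|t|}$ and $e^{2|t|}$. Integrating separately for $t\ge0$ and $t<0$ gives
$$\mathrm{sh}_n(y+t)-\mathrm{sh}_n(y)\le\tfrac12\,\mathrm{ch}_n(y)\,(e^{2t}-1).\tag{4}$$

***Step 1: auxiliary maps.*** Put $Y=\sum_j\psi_j$ and $\theta_1=1/(12J)$. For $0<\theta\le\theta_1$, let $\chi$ range over the $2J$ maps $1+\theta(2Y\pm\psi_j)$, and define
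$$G_{n,\theta}=\sum_\chi\mathrm{sh}_n(\chi),\qquad H_{n,\theta}=\sum_\chi\mathrm{ch}_n(\chi).$$
The largest $|\chi|$ lies between $\theta\Psi$ and $1+3J\theta\Psi$. Since $2e^2<15$,
$$\mathrm{ch}_n(\theta\Psi)\le H_{n,\theta}\le15J\,\mathrm{ch}_n(3J\theta\Psi),\qquad G_{n,\theta}\le2Je^{1+\Psi/4}.\tag{5}$$
By (T2), each pair of maps has values $\alpha\pm\beta$ with $\alpha\ge1$ and $\beta\ge0$. Then
$$\mathrm{sh}_n(\alpha+\beta)+\mathrm{sh}_n(\alpha-\beta)=\int_{\beta-\alpha}^{\beta+\alpha}\mathrm{ch}_n\ \ge\ e^{-2}\,\mathrm{ch}_n(\alpha+\beta).$$
Hence $H_{n,\theta}\le15\,G_{n,\theta}$. In particular, $G_{n,\theta}\ge0$.

***Step 2: drift.*** Fix a configuration and a move. Primes denote values after the move, and $\Delta$ denotes increments. Put
$$Z_j=e^{\Delta\psi_j/2},\qquad\delta=\sum_j(1-\mathbb EZ_j).$$
By (T1), $\mathbb EZ_j^2\le1$. Thus $\mathbb EZ_j\le1$ and $\sum_j\mathbb E(Z_j-1)^2\le2\delta$.

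Each $\chi$ equals $1+\sum_j\kappa_j\psi_j$ with $\theta\le\kappa_j\le3\theta$, so $\sum_j4\kappa_j\le1$. The weighted AM–GM inequality gives
$$e^{2\Delta\chi}-1=\prod_jZ_j^{4\kappa_j}-1\le\sum_j4\kappa_j(Z_j-1).$$
By (4), $\Delta\,\mathrm{sh}_n(\chi)\le2\,\mathrm{ch}_n(\chi)\sum_j\kappa_j(Z_j-1)$. Summing over $\chi$ and using Cauchy–Schwarz,
$$\mathbb E\Delta G_{n,\theta}\le-2\theta\delta H_{n,\theta},\qquad\mathbb E(\Delta G_{n,\theta})_+^2\le72J\theta^2\delta H_{n,\theta}^2\le\delta H_{n,\theta}^2.\tag{6}$$

***Step 3: strict drift.*** Write $G=G_{n,b}$ and $H=H_{n,b}$. We use $\eta'\ge0$, then (6), and then $\sqrt t\le\frac1{30}+8t$:
$$\mathbb E[\eta'G']\le(\eta-1)G+H\sqrt{\delta\,\mathbb E\eta'^2}\le\eta G-\tfrac12G+8\delta H\,\mathbb E\eta'^2 .$$
By (T3), $\mathbb E\eta'^2\le C\Psi^{2k}$ for a fixed $k$. Since $3Jb=\theta_1/2$, (5) and (2) give
$$\Psi^{2k}H\le C\,\mathrm{ch}_{n+k}(\theta_1\Psi)\le C\,H_{n+k,\theta_1},$$
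with $C$ independent of $n$. By (6), a fixed multiple $KG_{n+k,\theta_1}$ therefore cancels the last term. So
$$W_n=60\,\bigl(\eta\,G_{n,b}+K\,G_{n+k,\theta_1}\bigr)$$
satisfies $W_n-P_aW_n\ge30G$.

We have $w_n\le15G$ and $P_aG\le G$, so $30G\ge w_n+P_aw_n$. Redefining $W_n$ as $0$ at $\ell_{\rm out}$ only decreases $P_aW_n$. The bound $W_n\le Ce^\Psi$ follows from (5) and (T3). The degree and coefficient bounds hold because $\|\cdot\|_1$ is submultiplicative. ∎

## Appendix B. Proofs for Weighted Approximation

***Proof of Lemma 2.*** Put $a=\beta/(8\Omega)$. It suffices to find polynomials $e_n$ of degree at most $n$, with $\|e_n\|_1\le C2^n$ and
$$|e^{it}-e_n(t)|\le C\rho^n\,\mathrm{ch}_n(8at)\qquad(t\in\mathbb R).$$
One then takes $p(y)=\mathrm{Re}\int e_n(\xi\cdot y)\hat g(\xi)\,d\xi$.

For $|\zeta|<1$, write
$$e^{at\arctan\zeta}=\sum_kA_k(t)\zeta^k,\qquad\deg A_k\le k.$$
At $\zeta_0=i\tanh(1/a)$, the left side equals $e^{it}$. Put $e_n=\sum_{k\le n}A_k\zeta_0^k$ and $\rho=\max(|\zeta_0|,\frac12)$. The series of $\arctan$ is majorized by that of $\operatorname{artanh}$, which gives $\|A_k\|_1\le e^a2^k$. Let $y=a|t|$.

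*Case $y\le n$.* On the unit disc $|\mathrm{Re}\arctan\zeta|<1$, so Cauchy's estimate gives $|A_k(t)|\le e^y$. The error is thus at most $C\rho^ne^y$. The term of index $\lfloor y\rfloor$ shows that $\mathrm{ch}_n(8y)\ge16^{\lfloor y\rfloor}\ge e^{y-1}$.

*Case $y>n$.* Apply Cauchy's estimate on $|\zeta|=n/(2y)<\frac12$, where $|\arctan\zeta|\le2|\zeta|$. It gives $|A_k(t)|\le e^n(2y/n)^k$, so the error is at most $3(2ey/n)^n$. On the other hand,
$$\mathrm{ch}_n(8y)\ge(4y/n)^{2n}\ge(16y/n)^n.$$
The ratio is at most $3\cdot2^{-n}$. ∎

***Proof of Lemma 3.*** We treat one nonterminal label at a time, since $w_n$ increases with $n$. Let $\psi=(\psi_1,\dots,\psi_J)$ and $\beta=b/(2J^2)$, so that $\beta\|\psi\|\le b\Psi/2$.

(a) Choose $k$ such that $f/w_k\to0$ as $\Psi\to\infty$. Choose a continuous, compactly supported $\chi:\mathbb R^J\to[0,1]$ with $|f|\,(1-\chi(\psi))\le\varepsilon w_k/3$.

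By (T3), the set $\{x\in I(\ell):\psi(x)\in\operatorname{supp}\chi\}$ is compact. Weierstrass's theorem gives a polynomial $f_0$ within $\varepsilon/3$ of $f$ on this set. Hence $|f-f_0\,\chi(\psi)|\le2\varepsilon w_k/3$.

Convolution with Fejér kernels approximates $\chi$ uniformly by band-limited functions. By Lemma 2, for every $\delta>0$ and all large $n$ there is a polynomial $\chi_n$ with $|\chi-\chi_n|\le\delta\,\mathrm{ch}_n(\beta\|\cdot\|)$. We have $|f_0|\le C\Psi^{2j}$ for some $j$, so (2) gives
$$|f_0\,\chi(\psi)-f_0\,\chi_n(\psi)|\le C'\delta\,w_{n+j},$$
with $C'$ independent of $n$ and $\delta$. Take $p=f_0\,\chi_n(\psi)$ with $\delta=\varepsilon/(3C')$.

(b) Let $f_R$ equal $f$ on $I(\ell)\cap\{\Psi\le R\}$, and $0$ elsewhere on $\mathbb Z^m$. Suppose $|f|\le C\Psi^k$, and put $j=\lfloor bR/4\rfloor$. For large $R$, $n\ge j$ and $\Psi>R$,
$$w_n\ge(b\Psi/2j)^{2j}\ge4^j(\Psi/R)^k .$$
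Therefore
$$|f-f_R|\le e^{-cR}w_n.\tag{7}$$

By Fourier inversion, a finitely supported function on a lattice extends to a band-limited function. Its bandwidth depends only on the lattice, and $\|\hat g\|_{L^1}$ is at most the sum of its absolute values.

If $q=1$, take $R=4n/b$. Apply Lemma 2 to $f_R$, with $b/B$ in place of $\beta$. The error is at most $n^{C}\rho^nw_n$, which together with (7) proves the claim.

If $q>1$, let $N$ be the largest integer with $N^2+mqN\le n$, and define $R$ by $BR^q=N$. Let $f_0$ be the tensor Lagrange interpolant of $f_R$ on $\{-N,\dots,N\}^m$. The Lagrange denominators are nonzero integers, so
$$\deg f_0\le2mN,\qquad\|f_0\|_1\le e^{CN\log N},\qquad|f_0|\le e^{CN\log N}\Psi^{2mqN}.$$

Since $\psi$ is rational, its values lie in a fixed lattice. Let $\chi$ be the indicator of the lattice points $y$ with $1+\max_jy_j\le R$ and $\|y\|\le J^2R$. Then $f_R=f_0\,\chi(\psi)$ on $I(\ell)$.

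Approximate $\chi$ by Lemma 2 with degree $N^2$, substitute $\psi$, and multiply by $f_0$. By (2), the error is at most $e^{CN\log N}\rho^{N^2}w_n$. Combine this with (7), noting that $R$ has order $n^{1/(2q)}$. In both cases the degree and coefficient bounds follow from Lemma 2. ∎

## Appendix C. Proofs for the Limit Values

***Proof of Lemma 4.*** Put $Qf=\max_aP_af$, with $Qf=0$ at $\ell_{\rm out}$. We first show that $Q^tf\to0$ for every nonnegative $f\in\mathcal F$.

Lemma 1 gives multiples $U,U'$ of barriers with $f\le U$, $QU\le U$ and $QU'+U\le U'$. Then $Q(U'+tU)\le U'+(t-1)U$ for $t\ge1$. Iterating gives $t\,Q^tf\le U'$, as required.

Each $\mathcal T$ is monotone, and $|\mathcal T^tf-\mathcal T^tg|\le Q^t|f-g|\to0$. Now choose a multiple $U$ of a barrier with $|r|+QU\le U$. Then $\mathcal TU\le U$ and $\mathcal T(-U)\ge-U$. So $\mathcal T^tU$ decreases to some $V_{\mathcal T}\in\mathcal F$, which is a fixed point by dominated convergence. Every other orbit has the same limit. The two implications and the order of the fixed points follow from monotonicity.

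By backward induction, $\mathrm{pre}^t\,0$ is the maximal expected cost of the first $t$ steps. Under any scheduler, the expected absolute cost of all later steps is at most $Q^tU$, which tends to $0$. So the fixed point of $\mathrm{pre}$ is $\mathrm{supval}$.

Finally, by induction on $t$, the three $t$-th iterates of $0$ agree wherever no scheduler meets a tie within $t$ steps with positive probability. ∎

***Proof of Lemma 5.*** Take $U$ with $|r|+QU\le U$ as above. Let $\mathcal S$ be the set of continuous $f\in\mathcal F$ with $\mathrm{pre}^+f\le f\le U$. It contains $U$ and is closed under minima. By Lemma 4, its infimum $\varphi$ satisfies $\varphi\ge V^+$. By the Lindelöf property, there are $f_k\in\mathcal S$ with $f_k\downarrow\varphi$.

For $f\in\mathcal S$, the function $\mathrm{pre}^+f$ is upper semicontinuous. At assignments this follows from dominated convergence. At guards it holds because $I_1(\ell)$ and $I_2(\ell)$ are closed.

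Thus $g=f-\mathrm{pre}^+f$ is nonnegative and lower semicontinuous. Given a nonterminal $s$ and $\varepsilon>0$, choose a continuous, compactly supported $\beta$ with $0\le\beta\le g$ and $\beta(s)\ge g(s)-\varepsilon$. Then
$$\mathrm{pre}^+(f-\beta)\le\mathrm{pre}^+f\le f-\beta,$$
so $f-\beta\in\mathcal S$. It follows that $\varphi\le\mathrm{pre}^+f$.

Taking $f=f_k$ and passing to the limit gives $\varphi\le\mathrm{pre}^+\varphi$. Lemma 4 now yields $\varphi\le V^+$.

For $V^-$, reverse the inequalities, start from $-U$, and use maxima. Here $\mathrm{pre}^-f$ is lower semicontinuous for continuous $f$. ∎

## Appendix D. Proof of Theorem 3

We write **while prob**$(\frac12)$ for a loop whose head is a probabilistic branch. A $0/1$ flag translates this into the syntax of [1].

All variables start at $0$. Each program ends with a test on $z$, at which all other variables are $0$. Let $\mu$ be the law of $z$ at this test, and let $f(z)\in\{0,1\}$ be the resulting cost. Let $p^\pm(z)$ be the restrictions of $h^\pm$ to this label. Then $p^-\le f\le p^+$ holds $\mu$-almost everywhere.

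Before the test, $h^+$ is a supermartingale and $h^-$ is a submartingale. Both are dominated by $C(1+T)^d$, which is integrable in all three programs. Stopping at the test gives
$$h^+(s_0)-h^-(s_0)\ge\int(p^+-p^-)\,d\mu.\tag{8}$$

Suppose that a signed measure $\nu$ annihilates polynomials of degree at most $d$, and that $|\nu|\le A\mu$. Then
$$A\int|p^\pm-f|\,d\mu\ \ge\ \Bigl|\int(p^\pm-f)\,d\nu\Bigr|=\Bigl|\int f\,d\nu\Bigr| .$$
So the gap is at least $2|\int f\,d\nu|/A$.

***Part (a).*** Take

> **while prob**$(\frac12)$ **do** $z:=z+1$ **od**; **if** $z=0$ **then tick**$(1)$ **fi**

Label-dependent constants form an RSM, and $\mu(z)=2^{-z-1}$. Use $\nu(z)=(-1)^z\binom{d+1}{z}$ and $A=2\cdot3^{d+1}$.

***Part (b).*** With $u$ uniform on $[-1,1]$, take

> $z:=z+u$; **while prob**$(\frac12)$ **do** $z:=z+u$ **od**; **if** $z\ge0$ **then tick**$(1)$ **fi**

Again constants form an RSM. The density $\varphi$ of $\mu$ satisfies $\varphi\ge\frac14$ on $[-1,1]$, and $\varphi(z)\ge\frac14\int_{z-1}^{z+1}\varphi$. Induction in steps of length $\frac12$ gives
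$$\varphi(z)\ge c\,64^{-|z|}\ge c'/\cosh(3\pi z/2).$$
By continuity, $g=p^+-p^-$ is nonnegative on $\mathbb R$, and $g(0)\ge1$.

The orthonormal polynomials $M_k$ for the measure $dt/(2\cosh(\pi t/2))$ have generating function $e^{t\arctan\zeta}/\sqrt{1+\zeta^2}$ [21, Lemma 6]. Hence
$$\sum_{k\le d}M_k(0)^2=\sum_{j\le d/2}\Bigl(4^{-j}\tbinom{2j}{j}\Bigr)^2\le\sum_{j\le d/2}\frac1{2j+1}\le1+\log(d+1).$$
Write $g(t/3)$ as a sum of two squares, and expand each in the $M_k$. Cauchy–Schwarz gives $\int g\,d\mu\ge c\,g(0)/\log(d+2)$. Now apply (8).

***Part (c).*** Choose a rational $\sigma=i/j$ with $1<\sigma\le\min(2,1/\alpha)$. With $u$ uniform on $\{0,1\}$, take

> **while prob**$(\frac12)$ **do** $k:=k+1$ **od**;
>
> **if prob**$(\frac12)$ **then while** $y^j<k^i$ **do** $y:=y+1$; $z:=z+u$ **od**
>
> **else while** $y^j<k^i$ **do** $y:=y+1$; $z:=z-u$ **od fi**;
>
> **while** $k\ge1$ **do** $k:=k-1$ **od**; **while** $y\ge1$ **do** $y:=y-1$ **od**;
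>
> **if** $z=0$ **then tick**$(1)$ **fi**

The first loop produces a geometric value $k$, and the middle loop then runs $y_k=\lceil k^\sigma\rceil$ times. Thus $T=O(1+k^\sigma)$, which gives the stated tail bound.

Since $y\le k^2$ in the middle loops, there is a quadratic RSM. Up to offsets, take a multiple of $k+y$ in the last two loops, a combination of $k^2-y$ and $k^2+k$ in the middle loops, and a sufficiently large quadratic in $k$ in the first loop.

Given $z\in\mathbb Z$, let $k$ be least with $y_k\ge2|z|$. Then $k\le(2|z|)^{1/\sigma}+1$ and $y_k-2|z|\le2k+1$. Consider the runs with this $k$ and the correct sign, in which exactly $|z|$ of the first $2|z|$ samples equal $1$ and all later samples equal $0$. They show that
$$\mu(z)\ge\frac{2^{-3k-3}}{2|z|+1}\ge c\exp(-C|z|^{1/\sigma}).$$

Choose $1<\sigma'<\sigma$, and put $a_l=a\,l^{-\sigma'}$ with $\sum_{l\ge1}a_l=1$. Define
$$\nu(z)=(-1)^z\prod_{l\ge1}\frac{\sin(a_lz)}{a_lz},\qquad\nu(0)=1 .$$
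At least $\lfloor(a|z|/2)^{1/\sigma'}\rfloor$ factors have modulus at most $\frac12$. So $|\nu|\le A\mu$ for some constant $A$.

The numbers $\nu(z)$ are the Fourier coefficients of the law of $\pi+\sum_la_lu_l$, where the $u_l$ are independent and uniform on $[-1,1]$. This law is supported in $[\pi-1,\pi+1]$. Hence the smooth function $\sum_z\nu(z)e^{\mathrm{i}z\theta}$ vanishes near $\theta=0$. Differentiating there shows that every moment of $\nu$ is zero. The gap is therefore at least $2/A$ in every degree. ∎

## Appendix E. Proof of Theorem 4

Soundness follows from (3) once the positivity conditions hold. This is immediate for the polyhedral constraints. In the integer case, for $\|x\|>R$,
$$|g_a(x)|\le\|g_a\|_1\|x\|^n\le\lambda R^n\|x\|^n\le\lambda\langle x\rangle^{2n}.$$

***Part (a).*** Handelman's theorem states that a polynomial positive on a nonempty compact polyhedron is a nonnegative combination of products of its defining inequalities [23; 24, §5.4].

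Let $\Pi$ be a nonempty polyhedron in an orthant. On this orthant, $L=1+\sum_i|x_i|$ is affine. Suppose that $\deg g\le2n$ and $g\ge cL^{2n}$ on $\Pi$.

Substitute $y=x/L$ and $y_0=1/L=1-\sum_i|y_i|$. The homogenized inequalities of $\Pi$, together with $y_0\ge0$, define a compact polyhedron. The image of $\Pi$ is dense in it, by convexity. So the polynomial in $y$ that represents $g/L^{2n}$ is at least $c$ there.

Apply Handelman's theorem and clear denominators. Since $L$ is $1$ plus a sum of orthant inequalities, $L^Kg$ has the form required in Step 3 for all large $K$.

Now let $p$ be any PUCS of degree at most $d$, and let $\lambda>0$. Then $g_a+\lambda\langle x\rangle^{2n}\ge cL^{2n}$ on each polyhedron, so $(p,\lambda)$ is feasible for large $K$. Let $\lambda\to0$ and apply Theorem 1.

For lower bounds, also enumerate the grids $x_i=j/N$ with $|j|\le N^2$, and all choices of one move per grid cell at nondeterministic labels. Let $p$ be a PLCS and $\lambda>0$. At each point of such a label, some residual satisfies $g_a\le0$.

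Each $g_a/\langle x\rangle^{2n}$ is uniformly continuous and vanishes at infinity. For large $N$, it therefore varies by at most $\lambda/2$ on every cell. So each cell that meets the invariant has a move with
$$-g_a+\lambda\langle x\rangle^{2n}\ge\tfrac{\lambda}{2}\langle x\rangle^{2n}$$
throughout. The previous argument now applies.

***Part (b).*** For a fixed program, the linear program has size polynomial in $d$ and the bit length of $v$. Take the PUCS $p=h^+$ of Theorem 2 and $\lambda_0=n^{-3qn}$.

The residuals of $p$ are nonnegative. Since sampling has finite support, they satisfy $\|g_a\|_1\le e^{Cd}$. For large $d$ this is at most $n^n=\lambda_0R^n$, so $(p,\lambda_0)$ is feasible. By (3), $\lambda_0U_n\le e^{\Psi-d}$ for large $d$.

The optimum is therefore within $C\exp(\Psi(s_0)-cd^\gamma)$ of $\mathrm{supval}(s_0)$. A degree polynomial in $\|v\|$ and $\log(1/\varepsilon)$ suffices. The same holds from any configuration of $S$.

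For the lower bound, consider each nondeterministic configuration with $\|x\|\le R$. Use the upper algorithm to compute $\mathrm{supval}$ at both successors within $\lambda_0/2$, and choose the move with the larger estimate. This takes time polynomial in $d$.

For every chosen move, the residual of $\mathrm{supval}$ is at most $\lambda_0$. By Lemma 6, the same holds for the PLCS $h^-$ of Theorem 2. So $(h^-,\lambda_0)$ is feasible, and the same error estimate follows. ∎
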